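# An optimal strong approximation for the equi-energy sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equi-energy sampler is a stack of chains, each of which draws proposals from the past of the previous one. Atchadé (2010) studied its central limit theorem with two levels. We prove that, for any number of levels, the partial sums of a bounded function can be coupled with an explicit Gaussian process with almost sure error $O(\log n)$. This is the Komlós–Major–Tusnády rate, and it cannot be improved for any nonconstant bounded function. We assume only that the energy is bounded below and that the first chain is polynomially ergodic of order greater than one. The other local kernels are arbitrary. A law of the iterated logarithm follows.

## 1. Introduction

The equi-energy (EE) sampler of Kou, Zhou and Wong [14] runs chains at decreasing temperatures. Each chain after the first mixes local moves with jumps to states already visited by its hotter neighbour. Its kernel therefore depends on an empirical measure, and approaches a limiting kernel that mixes well but cannot be implemented.

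Atchadé [2] pointed out that the noise in this empirical measure persists in the asymptotic variance. His main result, [2, Theorem 3.3], is a central limit theorem for two levels. It assumes a compact state space, uniformly ergodic kernels, and Lipschitz continuity of the energy, the test function and the solution of a Poisson equation. The argument replaces the fluctuations of the first chain by a Gaussian field through an almost sure coupling. That coupling comes from Skorokhod's representation theorem, which does not preserve joint laws at different times. Fort, Moulines, Priouret and Vandekerkhove [8] noted a gap in the proof and established a corrected theorem, in which the factor 4 in the variance becomes 2.

In this paper we construct an almost sure coupling with the smallest possible order of error. For any number of levels, the partial sums of a bounded measurable function stay within $O(\log n)$ of a sum of iterated averages of independent Brownian motions (Theorem 3.2). No compactness or continuity is needed, and no ergodicity is required of the local kernels after the first. The first chain may converge at a polynomial rate.

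Two difficulties arise. Given the lower levels, a level is a nonhomogeneous Markov chain, and we need a logarithmic approximation for such chains (Theorem 3.1). Also, an error $e_k$ at one level becomes $\sum_{k\le n}e_k/k$ at the next. Composing approximations would thus lose a logarithm per level and retain any polynomial error from the first chain. We avoid this by absorbing all inherited errors into a Cameron–Martin shift of the next Brownian motion.

The closest earlier results are limit theorems without rates. Laws of large numbers appear in [1, 7]. The central limit theorem of [8] allows unbounded continuous functions. It concerns two levels under a geometric drift condition, and its authors describe an obstacle to adding levels. Bercu, Del Moral and Doucet [3, 4] treat any number of levels for a related class of algorithms, under uniform ergodicity and regularity conditions. The binomial coefficients in (7) below first appeared in their work. We know of no earlier strong approximation for the EE sampler.

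For independent variables, the rate $O(\log n)$ is due to Komlós, Major and Tusnády [13] and to Sakhanenko [17]. Merlevède and Rio [16] obtained it for homogeneous geometrically ergodic chains. Rates $n^{1/p}$ for dependent and nonstationary sequences are given in [5, 12].

Section 2 defines the sampler. The results are stated in Section 3 and proved in Section 4.

## 2. The equi-energy sampler

Let $\mathcal X$ be a Polish space and let $K\ge1$. Let $\pi_0,\dots,\pi_K$ be probability measures on $\mathcal X$ with everywhere positive density ratios $r_l=d\pi_l/d\pi_{l-1}$. For each $l$, let $P_l$ be a Markov kernel that leaves $\pi_l$ invariant.

For $l\ge1$, fix $\theta_l\in[0,1)$ and put $\alpha_l(x,y)=\min(1,r_l(y)/r_l(x))$. For a probability measure $\mu$, define
$$
P_{l,\mu}g(x)=\theta_lP_lg(x)+(1-\theta_l)\Big[g(x)+\int\mu(dy)\,\alpha_l(x,y)\big(g(y)-g(x)\big)\Big].
$$

**Algorithm 2.1.** Start from fixed points $X_1^{(l)}=x_l$, and write $\mu_n^{(l)}=n^{-1}\sum_{k\le n}\delta_{X_k^{(l)}}$. Given the process up to time $n$, draw independently:

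1. $X_{n+1}^{(0)}$ from $P_0(X_n^{(0)},\cdot)$;
2. $X_{n+1}^{(l)}$ from $P_{l,\mu_n^{(l-1)}}(X_n^{(l)},\cdot)$, for $l=1,\dots,K$.

Up to a shift of the time index, this is the sampler analysed in [2, 8], which has no energy rings.

The limiting kernels are $Q_l=P_{l,\pi_{l-1}}$, and we set $Q_0=P_0$. The measure $\pi_l(dx)\pi_{l-1}(dy)\alpha_l(x,y)$ is symmetric, so $Q_l$ leaves $\pi_l$ invariant.

## 3. Almost sure asymptotics of the EE sampler

### 3.1. Notation and assumptions

We write $|g|_\infty$ for the supremum norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For a signed measure $m$, we put $\|m\|=\sup_{|g|_\infty\le1}|m(g)|$.

**Assumption (A1).** There is $\bar r<\infty$ such that $r_l\le\bar r$ for $l=1,\dots,K$.

**Assumption (A2).** For some $\beta>1$,
$$
\|P_0^k(x_0,\cdot)-\pi_0\|+\int\pi_0(dx)\,\|P_0^k(x,\cdot)-\pi_0\|=O(k^{-\beta}).
$$

**Remark 3.1.** If $\pi_l\propto e^{-E/t_l}$ with decreasing temperatures $t_l$, then (A1) holds whenever $E$ is bounded below. Assumption (A2) holds for uniformly ergodic kernels, and under the usual geometric drift conditions. In particular, the hypotheses of [2, Theorem 3.3] imply both assumptions.

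Since $\alpha_l(x,y)\ge r_l(y)/\bar r$, we have
$$
P_{l,\mu}(x,dy)\ge(1-\theta_l)\,\bar r^{-1}r_l(y)\,\mu(dy). \tag{1}
$$
Hence each $P_{l,\mu}$ is uniformly ergodic. For $l\ge1$ we can therefore define two bounded operators on bounded functions:
$$
U_lg=\sum_{j\ge0}\big(Q_l^jg-\pi_l(g)\big),\qquad
D_lg(y)=(1-\theta_l)\int\pi_l(dx)\,\alpha_l(x,y)\big(U_lg(y)-U_lg(x)\big).
$$
By the symmetry noted in Section 2, $\pi_{l-1}(D_lg)=0$.

Let $f$ be bounded with $\pi_K(f)=0$. Put $f_K=f$ and $f_{l-1}=D_lf_l$, and define
$$
S_n^{(l)}=\sum_{k=1}^nf_l(X_k^{(l)}),\qquad
\sigma_l^2=\pi_l(f_l^2)+2\sum_{j\ge1}\pi_l\big(f_l\,Q_l^jf_l\big).
$$
For independent standard Brownian motions $B_0,\dots,B_K$, set $G_0=\sigma_0B_0$ and
$$
G_l(t)=\sigma_lB_l(t)+\int_0^tG_{l-1}(s)\frac{ds}s
=\sum_{j=0}^l\frac{\sigma_{l-j}}{j!}\int_0^t\log^j(t/s)\,dB_{l-j}(s). \tag{2}
$$

### 3.2. Strong approximation of nonhomogeneous chains

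The first result concerns a single chain. We will apply it to each level conditionally on the levels below.

**Theorem 3.1.** *Let $\varepsilon\in(0,1/2]$. Let $(X_k)_{k\ge1}$ be a Markov chain on $\mathcal X$ whose transition kernel from time $k-1$ to time $k$ is bounded below by $\varepsilon q_k$, where $q_k$ is a probability measure. Let $|f|_\infty\le1$ and put*
$$
s_k^2=\operatorname{Var}f(X_k)+2\sum_{j\ge1}\operatorname{Cov}\big(f(X_k),f(X_{k+j})\big).
$$
*Suppose that $\operatorname{Var}_{q_k}(f)\ge\varepsilon$ and $s_k^2\ge\varepsilon$ for all $k$. Then, on an extension of the probability space, there are independent standard normal variables $Z_k$ such that*
$$
\limsup_{n\to\infty}\frac1{\log n}\Big|\sum_{k\le n}\big(f(X_k)-\mathbb Ef(X_k)\big)-\sum_{k\le n}s_kZ_k\Big|\le C(\varepsilon)\quad\text{a.s.} \tag{3}
$$

*Proof.* See Section 4.3. ∎

### 3.3. Strong approximation of the sampler

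**Theorem 3.2.** *Assume (A1) and (A2). Let $f$ be bounded and measurable, with $\pi_K(f)=0$ and $\pi_K(f^2)>0$.*

*(i) On an extension of the probability space, there are independent Brownian motions $B_0,\dots,B_K$ such that*
$$
\limsup_{n\to\infty}\frac{|S_n^{(K)}-G_K(n)|}{\log n}\le C\quad\text{a.s.} \tag{4}
$$
*The constant $C$ depends only on $\theta_K$, $\bar r$, $|f|_\infty$ and $\pi_K(f^2)$.*

*(ii) We have $\sigma_K>0$, and every coupling of the sampler with $G_K$ satisfies*
$$
\liminf_{n\to\infty}\frac{\max_{k\le n}|S_k^{(K)}-G_K(k)|}{\log n}\ge\frac{\sigma_K^2}{4|f|_\infty}\quad\text{a.s.} \tag{5}
$$

*Proof.* See Section 4.4. ∎

**Corollary 3.1.** *Under the same assumptions, $n^{-1/2}S_n^{(K)}\Rightarrow\mathcal N(0,\sigma^2)$ and*
$$
\limsup_{n\to\infty}\frac{\pm S_n^{(K)}}{\sqrt{2n\log\log n}}=\sigma\quad\text{a.s.}, \tag{6}
$$
*where*
$$
\sigma^2=\sum_{j=0}^K\binom{2j}{j}\sigma_{K-j}^2. \tag{7}
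$$

*Proof.* See Section 4.5. ∎

For $K=1$, in the notation of [2], we have $f_0=(1-\theta_1)\bar g$. Then (7) reads $\sigma_\star^2(f)+2(1-\theta_1)^2\Gamma(\bar g,\bar g)$, in agreement with [8].

The term $\sigma_K^2$ is the asymptotic variance of the limiting kernel. By (6), the loss of efficiency identified in [2] shows up along almost every single run.

**Remark 3.2.** The constant in (4) depends neither on the number of levels nor on $P_0$. Under (A2), the first chain may stay in place for a power of $n$ consecutive steps before time $n$. Its own sums then need not have a logarithmic approximation, but (4) still holds.

**Remark 3.3.** Statement (4) is asymptotic, and we do not estimate the random time at which the bound takes effect. We also do not treat energy rings, or the unbounded functions that [8] allows when $K=1$.

### 3.4. An explicit example

Take $\pi_l=\pi$, $P_l(x,\cdot)=\pi$ and $\theta_l=\theta$ at all levels. Then $f_{l-1}=(1-\theta)f_l$, so
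$$
\sigma^2=\pi(f^2)\sum_{j=0}^K\binom{2j}j(1-\theta)^{2j}.
$$
For $\theta<1/2$, the constant in (6) grows exponentially with $K$, although the limiting kernel gives independent draws. The bounds in (4) and (5) do not change with $K$.

## 4. Proofs

The positive constants $C$ and $c$ may change from line to line. All couplings are realized with auxiliary independent uniform variables.

Some couplings are constructed conditionally on a variable with values in a Polish space. The requirements placed on them are Borel conditions on their laws. By the Jankov–von Neumann selection theorem, they can be chosen measurably outside a null set.

### 4.1. Preliminary results on the empirical measures

Call level $l$ *regular* if there is $\delta\in(0,1/4)$ such that, uniformly over $|g|_\infty\le1$,
$$
\|\mu_n^{(l)}(g)-\pi_l(g)\|_2\le Cn^{-1/2},\qquad
\|\mu_n^{(l)}(g)-\pi_l(g)\|_4\le Cn^{-1/4-\delta}. \tag{8}
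$$
By Borel–Cantelli, a regular level obeys the strong law of large numbers for each bounded function.

We use a standard moment bound. If centred variables $|y_k|\le2$ have summable strong mixing coefficients $\mathsf a(j)$, then
$$
\mathbb E\Big(\sum_{k\le n}y_k\Big)^2\le Cn,\qquad
\mathbb E\Big(\sum_{k\le n}y_k\Big)^4\le Cn^2+Cn\sum_{j\le n}j^2\mathsf a(j). \tag{9}
$$
To see this, order the indices and split each product at the largest spacing.

**Lemma 4.1.** *Level $0$ is regular. Moreover, there is a Brownian motion $B_0$ such that the following holds for $l=0$:*
$$
\sum_{n\ge1}n^{-2}\big(S_n^{(l)}-G_l(n)\big)^2<\infty\quad\text{a.s.} \tag{10}
$$

*Proof.* We may assume $\beta<2$. Suppose first that the chain is stationary. Then $\mathsf a(j)=O(j^{-\beta})$, and (9) gives (8) with $\delta=(\beta-1)/4$.

If $\sigma_0=0$, summing covariances gives $\mathbb E(S_n^{(0)})^2=O(n^{2-\beta})$. The series in (10) then has finite mean.

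If $\sigma_0>0$, we use the following case of the strong approximation theorem of [15]. Consider a bounded centred stationary sequence with asymptotic variance $\sigma_0^2>0$, and suppose that $\sum_jj^{p-2}\mathsf a(j)<\infty$ for some $p\in(2,3)$. Then its partial sums can be coupled with $\sigma_0B_0(n)$ with error $O(n^{1/p}\log n)$ a.s. Any $p\in(2,1+\beta)$ gives (10).

Now start the chain at $x_0$. By the maximal coupling theorem [9], it can be made to agree with a stationary chain from a time $\tau$ onward, where $\mathbb P(\tau>k)=O(k^{-\beta})$. The two partial sums differ by at most $C\min(\tau,n)$. Since $\mathbb E\min(\tau,n)^p=O(n^{p-\beta})$ for $p=2,4$, both conclusions carry over. ∎

For the rest of this subsection, fix $l\ge1$ and write $r=r_l$. For a signed measure $m$ and a bounded function $h$, put
$$
[m]_h=\sup_{s\ge0}\big(|m(h\mathbf 1_{r>s})|+|m(r>s)|\big).
$$

**Lemma 4.2.** *Let $|h|_\infty\le1$, $k\ge2$ and $p\in\{2,4\}$.*

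*(a) If $\nu$ is a random probability measure and $\pi$ is a fixed one, then*
$$
\big\|[\nu-\pi]_h\big\|_p\le C\Big(\log k\sup_{|g|_\infty\le1}\|\nu(g)-\pi(g)\|_p+k^{-1}\Big).
$$

*(b) Let $\Psi$ be locally absolutely continuous on $(0,\bar r]$, with $|\Psi(s)|\le1$ and $|s\Psi'(s)|\le1$. For every probability measure $\nu$,*
$$
|(\nu-\pi_l)(h\,\Psi\circ r)|\le C\big([\nu-\pi_l]_h\log k+k^{-1}\big).
$$

*Proof.* (a) This is the Rademacher–Menshov argument. We may assume $h\ge0$. Put $m=\nu-\pi$.

Using quantiles of $r$ under $\pi$, choose a chain of $O(k)$ sets $A_i$ such that each set $\{r>s\}$ lies between two of them whose $\pi$-measures differ by at most $1/k$. Then
$$
\sup_s|m(h\mathbf 1_{r>s})|\le\max_i|m(h\mathbf 1_{A_i})|+1/k.
$$
Group the successive differences of the $A_i$ dyadically. This gives $O(\log k)$ partitions, and each $A_i$ is a disjoint union of at most one cell from each. For a partition with cells $F_j$ and independent random signs $e_j$,
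$$
\max_jm(h\mathbf 1_{F_j})^2\le\sum_jm(h\mathbf 1_{F_j})^2=\mathbb E_e\,m\Big(h\sum_je_j\mathbf 1_{F_j}\Big)^2.
$$
The right side has $L^{p/2}$ norm at most $\sup_g\|m(g)\|_p^2$. Sum over the partitions, and repeat the argument with $h=1$.

(b) On $\{r>1/k\}$, write $\Psi(r)=\Psi(1/k)+\int_{1/k}^{\bar r}\Psi'(s)\mathbf 1_{r>s}\,ds$. This part contributes at most $C[\nu-\pi_l]_h\log k$.

Since $\pi_l=r\pi_{l-1}$, we have $\pi_l(r\le1/k)\le1/k$. The remaining part therefore contributes at most $[\nu-\pi_l]_h+2/k$. ∎

Write $\mu_k=\mu_k^{(l-1)}$ and $\Delta_k=\mu_k-\pi_{l-1}$. Let $\nu_k$ be the invariant distribution of $P_{l,\mu_k}$. The next lemma bounds the remainder in the linearization used in [4, 8].

**Lemma 4.3.** *Suppose that level $l-1$ is regular. Let $|g|_\infty\le1$, $u=U_lg$ and $\chi_k=(P_{l,\mu_k}-Q_l)u$. Uniformly in $g$ and $k\ge2$,*
$$
\|\nu_k(g)-\pi_l(g)-\mu_k(D_lg)\|_2\le Ck^{-1/2-\delta}, \tag{11}
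$$
$$
\|\nu_k(g)-\pi_l(g)\|_2\le Ck^{-1/2},\qquad\|\nu_k(g)-\pi_l(g)\|_4\le Ck^{-1/4-\delta}\log k, \tag{12}
$$
$$
\mathbb E\,\nu_k(\chi_k^2)\le C/k. \tag{13}
$$

*Proof.* Invariance and the Poisson equation $u-Q_lu=g-\pi_l(g)$ give
$$
\nu_k(g)-\pi_l(g)=\nu_k(\chi_k)=\mu_k(D_lg)+(\nu_k-\pi_l)(\chi_k). \tag{14}
$$
For bounded $h$, define
$$
\Psi_h(s)=\Delta_k\big(h\min(1,r/s)\big)=\frac1s\int_0^s\Delta_k(h\mathbf 1_{r>t})\,dt.
$$
Then $\chi_k=(1-\theta_l)(\Psi_u\circ r-u\,\Psi_1\circ r)$. For $h\in\{u,1\}$, both $|\Psi_h(s)|$ and $|s\Psi_h'(s)|$ are at most $2[\Delta_k]_u$.

In particular, $|\nu_k(g)-\pi_l(g)|\le C[\Delta_k]_u$. By Lemma 4.2(a), $[\Delta_k]_u$ satisfies the bounds (8) with an extra factor $\log k$. This proves the second bound in (12). A second use of Lemma 4.2(a) shows that $[\nu_k-\pi_l]_u$ satisfies (8) with an extra factor $\log^2k$.

Put $\Theta_k=[\nu_k-\pi_l]_u\log k+1/k$. By Lemma 4.2(b),
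$$
|(\nu_k-\pi_l)(\chi_k)|\le C[\Delta_k]_u\Theta_k.
$$
The right side has $L^2$ norm $O(k^{-1/2-2\delta}\log^4k)$. This proves (11), and hence the first bound in (12).

Finally, $\chi_k^2\le C(\Psi_u^2+\Psi_1^2)\circ r$. By (8), the integral of the right side against $\pi_l$ has mean $O(1/k)$. By Lemma 4.2(b), replacing $\pi_l$ with $\nu_k$ changes this integral by at most $C[\Delta_k]_u^2\Theta_k$. By Cauchy–Schwarz, this has mean $O(k^{-1-2\delta}\log^5k)$. ∎

Let $\mathcal G$ be generated by the entire paths of levels $0,\dots,l-1$ and the auxiliary variables used for them. These levels evolve autonomously. Given $\mathcal G$, level $l$ is therefore a Markov chain with kernels $P_{l,\mu_k}$. Let $\mathcal L_k$ be the conditional law of $X_k^{(l)}$, and set
$$
\Omega_n=\{\mu_k(r)\ge1/2\text{ for all }k\ge n\}\in\mathcal G,\qquad\varepsilon_0=\frac{1-\theta_l}{2\bar r}.
$$

**Lemma 4.4.** *Suppose that level $l-1$ is regular.*

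*(a) We have $\mathbb P(\Omega_n^c)\le Cn^{-1-4\delta}$. On $\Omega_n$, $\|\mathcal L_k-\nu_k\|\le C/k$ for all $k\ge2n$.*

*(b) Level $l$ is regular.*

*(c) If $g$ is bounded and vanishes $\pi_l$-a.e., then*
$$
\sum_nn^{-2}\Big(\sum_{k\le n}\big[g(X_k^{(l)})-\nu_k(g)\big]\Big)^2<\infty\quad\text{a.s.}
$$

*Proof.* (a) The sequence $k\mu_k(r)$ is increasing. On $\Omega_n^c$, it follows that $\mu_{k_j}(r)\le3/4$ for some $k_j=\lceil n(3/2)^j\rceil$. Since $\pi_{l-1}(r)=1$, the fourth moment bound in (8) gives the first claim.

On $\Omega_n$, (1) gives the Doeblin constant $\varepsilon_0$ for all $k\ge n$. As $\|\mu_{k+1}-\mu_k\|\le2/k$, we get $\|\nu_{k+1}-\nu_k\|\le C/k$. Hence
$$
\|\mathcal L_{k+1}-\nu_{k+1}\|\le(1-\varepsilon_0)\|\mathcal L_k-\nu_k\|+C/k,
$$
and iteration gives the second claim.

(b) Let $|g|_\infty\le1$ and $R_N=\sum_{N/2<k\le N}[g(X_k^{(l)})-\nu_k(g)]$. On $\Omega_{\lfloor N/4\rfloor}$, part (a) and a conditional use of (9) give $\mathbb E(R_N^4\mid\mathcal G)\le CN^2$. Off this event, $|R_N|\le CN$. Thus
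$$
\|R_N\|_2\le CN^{1/2},\qquad\|R_N\|_4\le CN^{3/4-\delta}.
$$
Summing over dyadic blocks and using (12) gives (8), with $\delta/2$ in place of $\delta$.

(c) On the same event, the conditional covariance of $g(X_k^{(l)})$ and $g(X_{k+j}^{(l)})$ is at most $C(1-\varepsilon_0)^j\mathcal L_k(|g|)$ in absolute value. By (12), $\mathbb E\nu_k(|g|)\le Ck^{-1/2}$. Therefore $\mathbb ER_N^2\le C(N^{1/2}+N^{1-4\delta})$, and the series has finite mean. ∎

By induction, every level is regular.

### 4.2. Two coupling lemmas

The first lemma is a coupling form of the classical Cameron–Martin–Kakutani theorem.

**Lemma 4.5.** *Let $(Z_k)$ be independent standard normal variables, and let $(h_k)$ be a deterministic sequence with $\sum h_k^2<\infty$. There are independent standard normal variables $\tilde Z_k$ such that, almost surely, $\tilde Z_k=Z_k+h_k$ for all large $k$.*

*Proof.* After a finite initial segment, divide the indices into consecutive finite blocks such that $\sum h_k^2\le4^{-j}$ on the $j$th block. On that block, the laws of $Z+h$ and $Z$ are within $C2^{-j}$ in total variation. Take independent maximal couplings on the blocks and apply Borel–Cantelli. ∎

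The second lemma is a quantile inequality of the type introduced in [13]. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\bar\Phi=1-\Phi$.

**Lemma 4.6.** *Let $0<\eta\le\tau$, $1\le R_0\le R$ and $\eta R\le1/100$. Let $g\ge0$ be such that $\ell=\log(g/\varphi)$ satisfies*
$$
|\ell(w)|\le(1+|w|)(\tau+\eta w^2)\quad\text{for }|w|\le R,
$$
*and suppose that $\int_{|w|>R}(g+\varphi)\le\eta\bar\Phi(R_0)$. Let $F$ be the distribution function with density proportional to $g$. Then, for an absolute constant $C$,*
$$
|\Phi^{-1}(F(y))-y|\le C(\tau+\eta y^2)\quad\text{for }|y|\le R_0.
$$

*Proof.* By symmetry, take $0\le y\le R_0$. Put $d=\tau+\eta y^2$. Let $y+s$ be a standard normal variable conditioned to lie in $(y,R]$. Then $s$ is stochastically smaller than the modulus of a standard normal variable, and
$$
|\ell(y+s)|\le2d(1+y+s)+\Xi,\qquad\Xi=2\eta(1+y+s)s^2\le s^2/25.
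$$
We have $\mathbb Ee^{4ds}\le e^{C(d+d^2)}$. Also,
$$
\mathbb Ee^{2\Xi}\le1+\mathbb E\big(2\Xi e^{2s^2/25}\big)\le1+C\eta(1+y).
$$
By Cauchy–Schwarz, $J=\mathbb Ee^{|\ell(y+s)|}$ satisfies $\log J\le Cd(1+y+d)$.

Jensen's inequality and the tail assumption give
$$
(1-\eta)J^{-1}\le\bar\Phi(y)^{-1}\int_y^\infty g\le(1+\eta)J.
$$
The case $y=0$ and its mirror image bound $\int g$. With $z=\Phi^{-1}(F(y))$, we obtain
$$
|\log\bar\Phi(z)-\log\bar\Phi(y)|\le Cd(1+y+d).
$$
Put $z^+=\max(z,0)$. Since $\varphi(w)/\bar\Phi(w)\ge(1+w)/3$ for $w\ge0$, the left side is at least $c|z^+-y|(1+y+|z^+-y|)$. Hence $|z^+-y|\le Cd$.

The mirror image of this bound at $y=0$ gives $z\ge\Phi^{-1}(F(0))\ge-C\tau$. The lemma follows. ∎

### 4.3. Proof of Theorem 3.1

We adapt the dyadic scheme of [13] by splitting intervals at regeneration times. The summands are first smoothed by a conditional use of Sakhanenko's theorem, a device also found in [5]. For the dyadic scheme with independent smooth summands, see [10]. In this subsection, constants depend only on $\varepsilon$.

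Generate the chain with independent Bernoulli($\varepsilon$) variables $\xi_k$. If $\xi_k=1$, draw $X_k$ from $q_k$ and call $k$ a *cut*. Otherwise use the residual kernel. Given that $a$ and $b$ are cuts, the stretch $(\xi_k,X_k)_{k\in I}$ on $I=[a,b)$ is independent of the rest of the chain. Denote its law by $\mathbb Q_I$.

Call $k$ *isolated* if both $k$ and $k+1$ are cuts. Given $\xi$ and the non-isolated states, the isolated states are independent with laws $q_k$. For a homogeneous kernel bounded below by $\varepsilon q$, conditioning in this way shows that
$$
\text{the asymptotic variance of }f\text{ is at least }\varepsilon^2\operatorname{Var}_q(f). \tag{15}
$$
We will use this in Section 4.4.

Put $y_k=f(X_k)-\mathbb Ef(X_k)$, where the expectation is unconditional. For an interval $J$, write
$$
y(J)=\sum_{k\in J}y_k,\qquad v(J)=\sum_{k\in J}s_k^2,\qquad B(J)=\sum_{k\in J}s_kZ_k.
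$$
Note that $\varepsilon|J|\le v(J)\le C|J|$.

Steps 1–5 prove the following. If $I_0=[a_0,b_0)$ has length at most $N$, then under $\mathbb Q_{I_0}$ there is a coupling with
$$
\mathbb P\Big(\max_{a_0\le k\le b_0}|y([a_0,k))-B([a_0,k))|>C\log N\Big)\le C/N. \tag{16}
$$
We may assume that $N$ is large.

**Step 1: smoothing.** We use the bounded case of Sakhanenko's theorem [17]. Any $N$ independent centred variables bounded by 2 can be coupled with independent centred normal variables of the same variances, in such a way that the maximal difference $\mathcal D$ of the partial sums satisfies $\mathbb Ee^{c\mathcal D}\le1+C\sqrt N$.

Apply this to the isolated states, conditionally on $\xi$ and the other states. Each isolated $f(X_k)$ is thereby replaced with a normal variable of mean $q_k(f)$ and variance $\operatorname{Var}_{q_k}(f)$. Then add $\gamma_k/N$ to every summand, where the $\gamma_k$ are fresh standard normal variables. Call the new summands $Y_k$, and put $Y(J)=\sum_{k\in J}Y_k$.

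With probability $1-O(1/N)$, the partial sums of $y$ and $Y$ differ by at most $C\log N$. The pair $(\xi,Y)$ has the same independence property across cuts, and we keep the notation $\mathbb Q_I$ for it.

**Step 2: the Laplace transform.** Fix $I=[a,b)\subset I_0$, and put $m=|I|$ and $v=v(I)$. Let $M_k(z)$ be the Laplace transform of $Y([a,k))$ under $\mathbb Q_{[a,k)}$, with $M_a=1$. Let $w_{jk}(z)$ be the transform of $Y([j,k))$ given that $j$ and $k$ are consecutive cuts, with $w_{jj}=1$. For complex $|z|\le1$,
$$
|w_{jk}(z)-1|\le e^{C|z|(k-j)}-1.
$$
Let $p_{jk}\le(1-\varepsilon)^{k-1-j}$ be the probability that $j$ is the last cut before $k$. Then $M_k=\sum_{j=a}^{k-1}p_{jk}M_jw_{jk}$. For $k\ge a+2$ we have $p_{k-1,k}=\varepsilon$, and $p_{jk}=(1-\varepsilon)p_{j,k-1}$ when $j<k-1$. Therefore, for all $k>a$,
$$
M_k-M_{k-1}=\sum_{j=a}^{k-1}p_{jk}M_j\,(w_{jk}-w_{j,k-1}).
$$
Suppose that $|M_i/M_{i-1}-1|\le\varepsilon/2$ for $a<i<k$. Then
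$$
\Big|\frac{M_k}{M_{k-1}}-1\Big|\le2\sum_{i\ge0}\Big(\frac{1-\varepsilon}{1-\varepsilon/2}\Big)^i\big(e^{C|z|(i+1)}-1\big)\le\frac\varepsilon2,
$$
provided $z$ lies in a small fixed disc. By induction, $M=M_b$ has an analytic logarithm $\psi$ on this disc, with $|\psi|\le m$. On a smaller disc, Cauchy's estimate gives $|\psi'''|\le Cm$.

Under $\mathbb Q_I$, the chain starts from $q_a$. This changes the mean of $f(X_k)$ by $O((1-\varepsilon)^{k-a})$, and its covariance with $f(X_{k+j})$ by $O((1-\varepsilon)^{k-a+j})$. Step 1 preserves the mean of the sum and adds $m/N^2$ to its variance. Hence
$$
\psi'(0)=O(1),\qquad\psi''(z)=v+O(1+m|z|). \tag{17}
$$

**Step 3: the density.** Let $m\ge C\log N$, and let $p_I$ be the density of $Y(I)$ under $\mathbb Q_I$. We claim that for all $x$,
$$
p_I(x)\le Cm^{-1/2}\exp\big(-c\min(x^2/m,|x|)\big). \tag{18}
$$
We also claim that for $|x|\le cm$,
$$
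p_I(x)=\frac1{\sqrt{2\pi v}}\exp\Big(-\frac{x^2}{2v}-H_I(x)+O\Big(\frac1{\sqrt m}+\frac{|x|}m\Big)\Big), \tag{19}
$$
where $H_I(0)=O(1/m)$ and $|H_I'(x)|\le C(1/m+x^2/m^2)$. The proof is the classical saddle point argument.

By (17), there is a fixed $t_0>0$ with $\operatorname{Re}\psi''\ge v/2$ on $|z|\le2t_0$. For real $\lambda,t\in[-t_0,t_0]$, it follows that $|M(\lambda+it)|\le M(\lambda)e^{-vt^2/4}$.

Given $\xi$ and the non-isolated states, $Y(I)$ is normal with mean at most $2m$ in modulus. Its variance lies between $\varepsilon n_I+N^{-2}$ and $2m$, where $n_I$ counts the isolated sites. The count $n_I$ dominates a Binomial$(\lfloor m/2\rfloor-1,\varepsilon^2)$ variable. So for $|t|>t_0$,
$$
|M(\lambda+it)|/M(\lambda)\le\exp\big(5m|\lambda|-cm-t^2/(2N^2)\big).
$$
If $|\lambda|$ is below a small fixed constant, the integral of this bound is at most $CNe^{-cm/2}\le1/m$. We apply these estimates in
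$$
p_I(x)=\frac{e^{\psi(\lambda)-\lambda x}}{2\pi}\int\frac{M(\lambda+it)}{M(\lambda)}e^{-itx}\,dt.
$$
Since $\psi(\lambda)\le C(1+m\lambda^2)$, the choice $\lambda=cx/\max(m,|x|)$ gives (18).

For $|x|\le cm$, choose instead the solution $\lambda=\lambda(x)$ of $\psi'(\lambda)=x$. By (17),
$$
|\lambda|\le C(1+|x|)/m,\qquad\lambda=x/v+O(1/m+x^2/m^2).
$$
For $|t|\le t_0$, the integrand differs from $e^{-vt^2/2}$ by at most $Ct^2(1+m|\lambda|+m|t|)e^{-vt^2/4}$. The integral is therefore $\sqrt{2\pi/v}\,(1+O(m^{-1/2}+|\lambda|))$. This proves (19) with
$$
H_I(x)=x\lambda(x)-\psi(\lambda(x))-x^2/(2v),\qquad H_I'(x)=\lambda(x)-x/v.
$$

**Step 4: construction of the coupling.** Let $L$ be a large multiple of $\log N$, to be fixed in Step 5. Define $B(I_0)$ as the quantile transform of $Y(I_0)$ to the law $\mathcal N(0,v(I_0))$.

Starting from $I_0$, we split every interval $I=[a,b)$ of length at least $L$. Let $a'$ be the last cut at or before $\lfloor(a+b)/2\rfloor$, and let $b'$ be the first cut at or after this point. The *children* of $I$ are $I_1=[a,a')$ and $I_2=[b',b)$, and its *gap* is $\Gamma_I=[a',b')$. A gap contains no isolated site. Intervals are labelled by binary words and processed generation by generation.

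When $I$ is processed, $Y(I)$ and $B(I)$ are already known. We reveal $\Gamma_I$ and $Y(\Gamma_I)$. With a fresh standard normal variable $\zeta_I'$, we set
$$
B(\Gamma_I)=\frac{v(\Gamma_I)}{v(I)}B(I)+\Big(v(\Gamma_I)-\frac{v(\Gamma_I)^2}{v(I)}\Big)^{1/2}\zeta_I'.
$$
Given everything revealed so far, the two children have the law $\mathbb Q_{I_1}\otimes\mathbb Q_{I_2}$ conditioned on $Y(I_1)+Y(I_2)$. This follows by induction from independence across cuts, because only the total has been revealed for each unsplit interval.

Put $v_i=v(I_i)$, $v=v_1+v_2$ and $\omega=(v_1v_2/v)^{1/2}$. Define $T_I$ and $W_I$ by
$$
Y(I_1)=\frac{v_1}{\sqrt v}T_I+\omega W_I,\qquad Y(I_2)=\frac{v_2}{\sqrt v}T_I-\omega W_I. \tag{20}
$$
The variable $T_I$ is known. Let $F_I$ be the conditional distribution function of $W_I$, which is continuous. We reveal $W_I$ and set
$$
\zeta_I=\Phi^{-1}(F_I(W_I)),\qquad B(I_1)=\frac{v_1}v\big(B(I)-B(\Gamma_I)\big)+\omega\zeta_I.
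$$
Then $B(I_2)$ is determined by additivity. If a child is empty, the totals are already determined and we draw $\zeta_I$ afresh. At the end, we sample the $Z_k$ in the gaps and unsplit intervals from the Gaussian law conditioned on their totals.

Each $\zeta_I$ and $\zeta_I'$ is standard normal given the past. Consequently, the Gaussian law of $(Z_k)$ conditioned on the totals assigned so far is a measure-valued martingale along the construction. The final variables $Z_k$ are therefore independent and standard normal.

**Step 5: the error.** For a large constant $A$, the following hold together with probability $1-O(1/N)$:

1. $|\gamma_k|\le N$ for all $k$, and $|B(J)|\le A\sqrt{|J|\log N}$ for all intervals $J$.
2. $|Y(I)|\le A\sqrt{|I|\log N}$ for all intervals $I$ between two cuts with $|I|\ge L/3$.
3. Along every branch of the tree, $\sum_I(|\Gamma_I|+\zeta_I^2+\zeta_I'^2)\le A\log N$.

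The first two follow from Gaussian tails, (18) and a union bound. For the third, there are $O(N)$ branches, each of length $O(\log N)$. Given the positions of the earlier gaps, $|\Gamma_I|$ is dominated by a sum of two geometric variables. Chernoff's bound thus applies to each of the three sums separately.

We work on this event. If $|I_0|<L$, then (16) follows from property 1, so assume $|I_0|\ge L$. For $L/\log N$ large, the children of an interval of length $m\ge L$ have length at least $m/3$. Property 2 then gives $|T_I|,|W_I|\le R_0$, where $R_0=CA\sqrt{\log N}\ge\sqrt{\log N}$.

We now verify the hypotheses of Lemma 4.6 for $F_I$. Let $x_1(w)$ and $x_2(w)$ be the right sides of (20) with $W_I=w$. They satisfy $x_1^2/v_1+x_2^2/v_2=T_I^2+w^2$. The density of $F_I$ is proportional to
$$
g(w)=\kappa^{-1}p_{I_1}(x_1(w))\,p_{I_2}(x_2(w)),\qquad
\kappa=\frac{\varphi(T_I)}{\sqrt{v_1v_2}}\,e^{-H_{I_1}(x_1(0))-H_{I_2}(x_2(0))}.
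$$
Take $R$ to be a large multiple of $R_0$, and then $L$ to be a large multiple of $R^2$. By (19),
$$
|\log(g/\varphi)(w)|\le Cm^{-1/2}(1+|w|)(1+T_I^2+w^2)\quad\text{for }|w|\le R.
$$
Also $\kappa\ge cm^{-1}e^{-CR_0^2}$, so (18) gives $g(w)\le Ce^{CR_0^2-cR|w|}$ for $|w|>R$. By the choice of $R$,
$$
\int_{|w|>R}(g+\varphi)\le N^{-1/2}\bar\Phi(R_0).
$$
Lemma 4.6 therefore applies with $\eta=Cm^{-1/2}$ and $\tau=\eta(1+T_I^2)$. It gives
$$
|W_I-\zeta_I|\le Cm^{-1/2}(1+T_I^2+W_I^2). \tag{21}
$$
The same lemma, applied to the density of $Y(I_0)/\sqrt{v(I_0)}$, gives $|Y(I_0)-B(I_0)|\le C\log N$.

Next we sum along a branch. Put $\eta_0=CR_0/\sqrt L$, which can be made as small as we wish. By (21),
$$
|W_I|\le2|\zeta_I|+2\eta_0(1+|T_I|).
$$
The ratios $v_i/v$ are at most $\rho^2$ for a constant $\rho<1$. So (20) gives $|Y(I_i)|/\sqrt{v_i}\le\rho|T_I|+|W_I|$.

Suppose that a child $I'$ is split in turn. Then $|Y(\Gamma_{I'})|\le3|\Gamma_{I'}|$, and $v(\Gamma_{I'})/v(I')\le CA\log N/L$. For $L/\log N$ large enough, we obtain
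$$
|T_{I'}|\le\frac{1+\rho}2|T_I|+C\big(1+|\zeta_I|+|\Gamma_{I'}|^{1/2}\big).
$$
With property 3 and $|T_{I_0}|\le R_0$, this shows that along every branch
$$
\sum_I(1+T_I^2+W_I^2)\le C\log N. \tag{22}
$$

Let $e(k)=Y([a_0,k))-B([a_0,k))$. When $I=[a,b)$ is split,
$$
e(a')=\frac{v_2}ve(a)+\frac{v_1}ve(b)-\frac{v_1}v\big(Y(\Gamma_I)-B(\Gamma_I)\big)+\omega(W_I-\zeta_I),
$$
and $e(b')=e(a')+Y(\Gamma_I)-B(\Gamma_I)$. Property 1 gives $|B(\Gamma_I)|\le C(|\Gamma_I|+\zeta_I'^2)$. By (21), both $|e(a')|$ and $|e(b')|$ are at most
$$
\max(|e(a)|,|e(b)|)+C\big(1+T_I^2+W_I^2+|\Gamma_I|+\zeta_I'^2\big).
$$
By (22) and property 3, $|e|\le C\log N$ at every endpoint in the tree. Every other index is within $L$ of an endpoint. Step 1, the bound $|y_k|\le2$ and property 1 now give (16).

**Step 6: the infinite sequence.** Let $n_j=2^{2^j}$. Let $J_j$ be the interval from the first to the last cut in $[n_j,n_{j+1}]$, empty if there is no cut. Given all these endpoints, the stretches on the $J_j$ are independent with laws $\mathbb Q_{J_j}$. Apply (16) to $J_j$ with $N=n_{j+1}$, and use fresh normal variables at the remaining indices.

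By Borel–Cantelli, the error on $J_j$ is at most $C\log n_{j+1}$ for all large $j$. Moreover, $\sum_{i\le j}\log n_{i+1}\le4\log n_j$.

Almost surely, there are $O((\log\log n)^2)$ remaining indices below $n$, and each contributes $O(\sqrt{\log n})$. This proves (3). ∎

### 4.4. Proof of Theorem 3.2

**Part (i).** We construct $B_0,B_1,\dots$ in turn so that (10) holds at each level. Lemma 4.1 provides $B_0$.

Suppose that (10) holds at level $l-1$. We use the notation of Section 4.1, and note that $G_{l-1}$ is $\mathcal G$-measurable. Put
$$
h_k=\nu_k(f_l)-\int_{k-1}^kG_{l-1}(s)\frac{ds}s.
$$
This is the sum of three terms:
$$
\nu_k(f_l)-\mu_k(f_{l-1}),\qquad
\frac{S_k^{(l-1)}-G_{l-1}(k)}k,\qquad
\frac{G_{l-1}(k)}k-\int_{k-1}^kG_{l-1}(s)\frac{ds}s.
$$
The first is almost surely square summable by (11), and the second by (10). The third has $L^2$ norm $O(1/k)$ by (2). Hence
$$
\sum_kh_k^2<\infty\quad\text{a.s.} \tag{23}
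$$

*The degenerate case.* Suppose that $f_l=0$ $\pi_l$-a.e. Then $\sigma_l=0$, and we take $B_l$ independent of everything else. We have
$$
S_n^{(l)}-G_l(n)=\sum_{k\le n}\big[f_l(X_k^{(l)})-\nu_k(f_l)\big]+\sum_{k\le n}h_k.
$$
So (10) follows from Lemma 4.4(c), (23) and Hardy's inequality.

*The conditional variances.* Suppose now that $\pi_l(f_l^2)>0$. By (1) and (15), $\sigma_l>0$. We work conditionally on $\mathcal G$. For all large $k$,
$$
P_{l,\mu_k}\ge\varepsilon_0q_{k+1},\qquad\text{where } q_{k+1}=\mu_k(r\,\cdot)/\mu_k(r).
$$
By the strong law at level $l-1$, $\operatorname{Var}_{q_k}(f_l)\to\pi_l(f_l^2)$.

Define $s_k^2$ as in Theorem 3.1, for the conditional chain and the function $f_l$. Let $\varsigma_k(g)^2$ be the asymptotic variance of $g$ under the homogeneous kernel $P_{l,\mu_k}$. By Lemma 4.4(a) and $\|\mu_{k+j}-\mu_k\|\le2j/k$, the lag-$j$ covariances in the two series differ by at most $C\min((1+j^2)/k,(1-\varepsilon_0)^j)$. Hence
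$$
s_k^2=\varsigma_k(f_l)^2+O(k^{-1}\log^3k). \tag{24}
$$
In particular, (15) gives $\liminf s_k^2\ge\varepsilon_0^2\pi_l(f_l^2)$.

Let $u=U_lf_l$ and $\chi_k=(P_{l,\mu_k}-Q_l)u$, so that $f_l=(u-P_{l,\mu_k}u)+\chi_k$. The map $\varsigma_k$ is a seminorm. The covariance inequality for uniformly mixing sequences [11] bounds the lag-$j$ covariance of $g$ by $2(1-\varepsilon_0)^{j/2}\nu_k(g^2)$. Thus $\varsigma_k(g)^2\le C\nu_k(g^2)$. Furthermore,
$$
\varsigma_k(u-P_{l,\mu_k}u)^2=\nu_k\big(u^2-(Q_lu+\chi_k)^2\big),\qquad
\sigma_l^2=\pi_l\big(u^2-(Q_lu)^2\big).
$$
It follows that, for large $k$,
$$
|\varsigma_k(f_l)^2-\sigma_l^2|\le C\nu_k(\chi_k^2)^{1/2}+\big|(\nu_k-\pi_l)\big(u^2-(Q_lu)^2\big)\big|.
$$
By (12) and (13), the right side has unconditional second moment $O(1/k)$. Together with (24), this gives
$$
\sum_k\frac{(s_k-\sigma_l)^2}{\log^2k}<\infty\quad\text{a.s.}, \tag{25}
$$
where the sum runs over large $k$.

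*The coupling.* The hypotheses of Theorem 3.1 hold for $f_l/|f_l|_\infty$ from a finite $\mathcal G$-measurable time onward, with
$$
\varepsilon=\frac{\varepsilon_0^2\,\pi_l(f_l^2)}{2|f_l|_\infty^2}.
$$
We obtain variables $Z_k$ that are independent and standard normal given $\mathcal G$, using fresh ones for the initial indices.

By (25), Kolmogorov's convergence theorem and Kronecker's lemma, replacing $s_k$ with $\sigma_l$ in (3) costs $o(\log n)$. Therefore
$$
S_n^{(l)}=\int_0^nG_{l-1}(s)\frac{ds}s+\sum_{k\le n}(\sigma_lZ_k+h_k')+O(\log n),
$$
where $h_k'=h_k+\mathcal L_k(f_l)-\nu_k(f_l)$.

The sequence $(h_k')$ is $\mathcal G$-measurable. It is square summable by (23) and Lemma 4.4(a). Apply Lemma 4.5 conditionally on $\mathcal G$ to $(h_k'/\sigma_l)$. Then use independent Brownian bridges to interpolate the partial sums of the $\tilde Z_k$ into a Brownian motion $B_l$.

The conditional law of $B_l$ given $\mathcal G$ is Wiener measure, so $B_l$ is independent of $B_0,\dots,B_{l-1}$. The difference between $\sum_{k\le n}(\sigma_lZ_k+h_k')$ and $\sigma_lB_l(n)$ is eventually constant. Hence
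$$
\limsup_{n\to\infty}\frac{|S_n^{(l)}-G_l(n)|}{\log n}\le C(\varepsilon)\,|f_l|_\infty\quad\text{a.s.}
$$
This implies (10) and completes the induction. At $l=K$ it is (4).

**Part (ii).** We have already seen that $\sigma_K>0$. Fix $b>0$ and put $w_n=\lfloor b\log n\rfloor$. The Erdős–Rényi law [6] for normal variables states that
$$
\frac1{\log n}\max_{0\le k\le n-w_n}\big(B_K(k+w_n)-B_K(k)\big)\to\sqrt{2b}\quad\text{a.s.}
$$
The function $G_{K-1}(s)/s$ is locally integrable and tends to $0$. So the integral term in (2) changes by $o(\log n)$ over any such window, uniformly in $k$.

The increments of $S^{(K)}$ over these windows are at most $|f|_\infty w_n$. Under any coupling, it follows that
$$
2\max_{k\le n}|S_k^{(K)}-G_K(k)|\ge\big(\sigma_K\sqrt{2b}-b|f|_\infty-o(1)\big)\log n\quad\text{a.s.}
$$
The choice $b=\sigma_K^2/(2|f|_\infty^2)$ gives (5). ∎

### 4.5. Proof of Corollary 3.1

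We have $\int_0^1\log^{2j}(1/s)\,ds=(2j)!$. By (2), $n^{-1/2}G_K(n)$ therefore has law $\mathcal N(0,\sigma^2)$. The central limit theorem follows from (4).

For (6), let $B=(B_0,\dots,B_K)$ and write $G_K(n)=\Lambda(B(n\,\cdot))$, where
$$
\Lambda(b)=\sigma_Kb_K(1)+\sum_{j=1}^K\frac{\sigma_{K-j}}{(j-1)!}\int_0^1b_{K-j}(s)\log^{j-1}(1/s)\frac{ds}s.
$$
By Strassen's theorem [18], the paths $B(n\,\cdot)/\sqrt{2n\log\log n}$ are almost surely relatively compact in the uniform norm on $[0,1]$. Their cluster set is
$$
\mathcal K=\Big\{b\text{ absolutely continuous}:\ b(0)=0,\ \int_0^1|b'|^2\le1\Big\}.
$$
By the laws of the iterated logarithm at $0$ and $\infty$, these paths are bounded by a random multiple of $s^{1/3}$, uniformly for large $n$. Dominated convergence shows that $\Lambda$ passes to the limit along every convergent subsequence. The cluster set of $G_K(n)/\sqrt{2n\log\log n}$ is thus $\Lambda(\mathcal K)$.

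For $b\in\mathcal K$, integration by parts gives
$$
\Lambda(b)=\sum_{j=0}^K\frac{\sigma_{K-j}}{j!}\int_0^1\log^j(1/s)\,b_{K-j}'(s)\,ds.
$$
By Cauchy–Schwarz, $\Lambda(\mathcal K)=[-\sigma,\sigma]$. Together with (4), this proves (6). ∎
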